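# The Price of Spite in Multi-Item Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider agents who maximize their own payoff and, among the bids that do so, minimize the total payoff of their rivals. We ask how much expected welfare is lost by making truthful bidding an ex post equilibrium for $n$ such agents when $m$ distinct items are for sale. Valuations are independent, and mechanisms are deterministic, individually rational, and never pay the agents. With one item the loss is at most a factor of $2$. We show that the worst-case factor is $\Theta(\sqrt{\min\{n,m\}})$ for unit-demand valuations. For monotone valuations it is $\Theta(m/\log m)$ when $n$ is unrestricted, and exactly $n$ when $m$ is unrestricted. In the last case, no mechanism has a better guarantee than giving everything to one agent. All these guarantees are attained by selling fixed lots to fixed groups of agents at posted prices. The same bounds hold for the extreme spite-freeness of Aradhye, Lagziel and Solan.

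## 1 Introduction

A regulator sells two licenses, North and South, at posted prices, and the first firm in line is indifferent between them. One of its rivals needs North and another needs South. If the firm competes with both downstream, it will take the license whose loss hurts more. The regulator could anticipate this and break the tie in the same way on the firm's behalf. But then the rival with more to lose would gain by understating her value. No such difficulty arises with a single license, where an indifferent firm does the most harm by buying, whatever its rivals' values.

Motivated by complaints about spectrum auctions, Aradhye, Lagziel and Solan (2025), henceforth ALS, study mechanisms that withstand costless spite. They prove that with one item such a mechanism must make take-it-or-leave-it offers in a fixed order. For several items they point out two safe but crude designs: splitting the market, and selling everything as one bundle. This paper asks whether any mechanism, however complicated, has a substantially better welfare guarantee than a combination of these two designs.

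We take a spiteful agent to care first about her own payoff and then about lowering the sum of her rivals' payoffs. A mechanism that is truthful for such agents at every valuation profile is called *Total Spite-Free Incentive Compatible* (TSIC). This condition lies between the two conditions of ALS, called SIC and ESIC. Throughout, mechanisms are deterministic and individually rational, and payments are non-negative.

Our main result shows that TSIC mechanisms serve few agents even when nothing is scarce. Suppose that each of $n$ agents independently wants one uniformly random item, with an atomless value, and that any unit-demand bid may be submitted. When there are very many items, it is unlikely that two agents want the same one. Nevertheless, every TSIC mechanism serves at most $\sqrt{2n}$ agents in expectation. If agents want, and may bid on, bundles of $d$ items, the bound is at most $\sqrt2\,n^{1/(d+1)}$, and its exact form tends to a single agent as $d$ grows.

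We then show that the crude designs match this bound. This determines the *price of spite*, the worst ratio over independent priors between first-best expected welfare and the best expected welfare of a TSIC mechanism.

| Valuations | Price of spite |
|---|---|
| Unit demand | $\Theta(\sqrt{\min\{n,m\}})$ |
| Each agent uses at most $d$ items, $m$ unrestricted | $\Theta(n^{d/(d+1)})$ |
| Monotone, $m$ unrestricted | exactly $n$ |
| Monotone, $n$ unrestricted | $\Theta(m/\log m)$ |

The table also holds for the stronger condition ESIC. The weaker condition SIC disregards any deviation that helps some rival, however slightly. We claim the lower bounds for SIC only when $n=2$, where the three conditions agree.

### 1.1 Related work

The closest work is that of ALS. For several items they show that each agent faces a menu of prices, bound the number of prices when there are two agents, and observe that an indifferent buyer can exploit the tie-breaking rule of a posted-price mechanism. That observation is the starting point of our proof. They prove no multi-item welfare bounds. Measuring spite by the sum of rivals' payoffs follows Morgan, Steiglitz and Reis (2003) and Brandt, Sandholm and Shoham (2007). Lexicographic spite in combinatorial auctions appears in Janssen and Karamychev (2016).

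Paes Leme, Schneider and Zhang (2023) study secondary goals that matter when an agent's own allocation and payment are held fixed. Robustness to such goals amounts to truthfulness and nonbossiness. They show that, on rich domains, payments then depend only on the allocation; see also Svensson and Larsson (2002). Our Lemmas 4 and 5 reach a similar conclusion without assuming nonbossiness. Nonbossiness alone cannot explain our bounds, since posted item prices are nonbossy and secure half the first best for independent unit-demand agents (Feldman, Gravin and Lucier, 2015).

Indifferences are a known obstacle to efficient group strategy-proof assignment without money (Ehlers, 2002). Strong inapproximability results are known for truthful, nonbossy and neutral division without money (Babaioff and Manaker Morag, 2024), and for deterministic obviously strategy-proof auctions (Ron, 2024). These concern worst-case profiles, whereas our bounds hold for a known prior.

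Other papers allow spite of positive intensity. Zik (2021) proves an impossibility result for ex post implementation when social preferences are private. Fiat, Karlin, Koutsoupias and Vidali (2013) obtain positive results through randomization, and Bartling and Netzer (2016) do so in Bayesian equilibrium.

### 1.2 The structure of the paper

Section 2 sets up the model. Section 3 states the main theorem and derives the price of spite. Section 4 discusses the constant in the main theorem and the role of the assumptions. Proofs are in the appendices.

## 2 The Model

A set $S$ of $m$ items is to be assigned among agents $I=\{1,\dots,n\}$. Fix $1\le d\le m$. A *package* is a non-empty set of at most $d$ items. Let $V_d$ be the set of valuations $v_i:2^S\to\mathbf R_+$ with $v_i(\emptyset)=0$ and
$$v_i(Q)=\max\{v_i(B):B\subseteq Q,\ |B|\le d\}.$$
Thus $V_1$ consists of the unit-demand valuations and $V_m$ of all monotone valuations. An agent is *single-minded* for a package $T$, with value $s>0$, if she values every superset of $T$ at $s$ and every other set at $0$. She is *served* if she receives a superset of $T$.

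A *mechanism* on $V_d$ is a Borel map that assigns to each bid profile $b\in V_d^n$ pairwise disjoint bundles $A_i(b)\subseteq S$ and payments $P_i(b)\ge0$. The bundles may have any size. Agent $i$'s payoff is $u_i(b;v_i)=v_i(A_i(b))-P_i(b)$.

A mechanism is *Individually Rational* (IR) if a truthful agent's payoff is never negative. It is *Incentive Compatible* (IC) if a truthful bid is optimal against all bids of the others.

### 2.1 Three notions of spitefulness

A unilateral deviation from a truthful profile is *costless* if it leaves the deviator's payoff unchanged.

**Definition 1.** An IC mechanism is *TSIC* if, at every valuation profile, no costless deviation lowers the sum of the other agents' payoffs.

In the terminology of ALS, an IC mechanism is *ESIC* if no costless deviation lowers any other agent's payoff. It is *SIC* if no costless deviation lowers another agent's payoff while raising nobody's. Hence
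$$\text{ESIC}\ \Longrightarrow\ \text{TSIC}\ \Longrightarrow\ \text{SIC}.$$
The three conditions coincide for two agents, and ALS show that they coincide for IR mechanisms with one item.

A mechanism is TSIC whenever truthful bidding is an ex post equilibrium both for selfish agents and for agents who maximize $u_i-\alpha\sum_{j\ne i}u_j$, for some $\alpha>0$. Our impossibility results therefore cover such mechanisms as well.

### 2.2 The price of spite

For a prior $F$ on $V_d^n$, let $W(M,F)=\mathbf E\sum_iv_i(A_i(v))$ be the welfare of a mechanism $M$. Let $\mathrm{OPT}(F)$ be the expected maximum of $\sum_iv_i(A_i)$ over all allocations.

**Definition 2.** The *price of spite* is
$$\rho(n,m,d)=\sup_F\frac{\mathrm{OPT}(F)}{\sup_M W(M,F)},$$
where $F$ ranges over priors that are independent across agents and satisfy $0<\mathrm{OPT}(F)<\infty$, and $M$ ranges over IR and TSIC mechanisms on $V_d$.

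The designer may tailor the mechanism to the prior. Without spite the ratio would be $1$, by the VCG mechanism. With one item it is at most $2$, by the prophet inequality (Samuel-Cahn, 1984).

## 3 The welfare of Spite-Free mechanisms

Section 3.1 bounds the number of agents that a TSIC mechanism can serve. Section 3.2 gives matching mechanisms and computes the price of spite.

### 3.1 Main result

A *uniform $d$-market* is a prior in which each agent is single-minded for a uniformly random set of exactly $d$ items, with a value drawn from an atomless distribution on $(0,\infty)$. All draws are independent.

**Theorem 1.** *In a uniform $d$-market with $n$ agents and any number $m\ge d$ of items, every IR and TSIC mechanism on $V_d$ serves in expectation at most*
$$c_d\,n^{1/(d+1)}\ \text{agents},\qquad\text{where }c_d=(1+1/d)^{d/(d+1)}.$$

The constants $c_d$ decrease from $c_1=\sqrt2$ to $1$. The theorem also applies to mechanisms on any larger domain, by restriction.

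For intuition, return to the two licenses. The designer cannot let a firm choose which of two rivals to exclude, so the firm's options must be ranked by whom they shut out. We use this to attach a *territory*, a set of items, to each package that an agent can obtain. Territories have two properties:

- Of any two packages an agent can obtain, one lies in the territory of the other.
- The territories of the agents who are served are pairwise disjoint.

For $d=1$, an agent who can obtain a fraction $\sigma$ of the items therefore occupies, when served, at least a fraction $\sigma/2$ on average. If every agent is served with probability $\sigma$, disjointness gives $n\sigma^2/2\le1$, or $n\sigma\le\sqrt{2n}$.

The full proof is in Appendix A. Much of it deals with the fact that TSIC constrains only a sum, which on its face allows an agent to move payoff from one rival to another.

### 3.2 Lot mechanisms and the price of spite

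**Definition 3.** A *lot mechanism* partitions the items into lots $S_1,\dots,S_k$ and the agents into groups $I_1,\dots,I_k$, and fixes prices $t_1,\dots,t_k\ge0$. Lot $S_\ell$ is sold at price $t_\ell$ to the lowest-indexed member of $I_\ell$ who bids at least $t_\ell$ for it. If there is none, the lot is unsold.

Lot mechanisms are IR and IC. A costless deviation changes the result only when an indifferent agent declines a lot, which cannot hurt anyone. They are therefore ESIC.

**Theorem 2.** *For every independent prior $F$ on $V_d^n$ with $\mathrm{OPT}(F)<\infty$, some lot mechanism has welfare at least*
$$\frac{\mathrm{OPT}(F)}{4e\,\min\{n,m\}^{d/(d+1)}}.$$

The proof is in Appendix B. The two theorems, with a refinement of the second, give the following corollaries, which are proved in Appendix C.

**Corollary 1.** *For all $n,m$,*
$$0.44\sqrt{\min\{n,m\}}\le\rho(n,m,1)\le4e\sqrt{\min\{n,m\}}.$$
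*For all $n,d$,*
$$\tfrac1{\sqrt2}\,n^{d/(d+1)}\le\sup_{m\ge d}\rho(n,m,d)\le4e\,n^{d/(d+1)}.$$

**Corollary 2.** *For monotone valuations,*
$$\sup_m\rho(n,m,m)=n\qquad\text{and}\qquad\sup_n\rho(n,m,m)=\Theta(m/\log m).$$

All the upper bounds use lot mechanisms, so both corollaries remain true when ESIC replaces TSIC in Definition 2.

## 4 Extensions and Open problems

### 4.1 The constant for unit demand

Theorem 1 is nearly sharp for $d=1$, even in its constant. Let $m=n$ and number the items $1,\dots,n$. The *ladder mechanism* visits the agents in order and keeps a marker $h$, initially $0$. Agent $i$ may buy one item from $\{h+1,\dots,i\}$ at price $1/2$, and if she does, the marker moves to that item. She is assigned her best option. Ties are resolved in favor of buying, and then in favor of the highest-numbered item.

**Proposition 1.** *The ladder mechanism is IR and ESIC on $V_1$. In a uniform $1$-market with $m=n$ and values at least $1$, it serves at least $\sqrt{\pi n/2}-O(1)$ agents in expectation.*

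The proof is in Appendix D. The best coefficient of $\sqrt n$ in this market thus lies between $1.25$ and $1.42$, and we do not know its value.

The ladder mechanism selects an increasing subsequence online. For that problem Samuels and Steele (1981) attain $(1-o(1))\sqrt{2n}$ with a window that moves with the marker. Such a window lets a purchase help one later agent and hurt another, so it does not yield an ESIC mechanism.

### 4.2 The role of the assumptions

Theorem 1 needs non-negative payments. Following Green and Laffont (1979), ignore one agent's bid, run VCG among the rest, and hand her the revenue. The total payoff of any agent's rivals is then independent of that agent's bid. This mechanism satisfies Definition 1 and serves nearly $n-1$ agents when $m$ is large.

The proof also uses Definition 1 at profiles outside the support of the prior, including ties. This is the ex post requirement of ALS, and it is essential: posted item prices violate it only at ties.

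Since Theorem 1 concerns a fixed prior, it extends to lotteries over IR and TSIC mechanisms. It does not cover mechanisms that are truthful only in expectation.

### 4.3 Summary

With one item, protection against costless spite loses at most half the welfare. With distinct items, protection against spite toward rivals' total payoff leaves the designer, in the worst case and up to a constant factor, no better off than selling fixed lots to fixed groups. Our proof relies on all agents weighing their rivals equally. Whether the same bounds hold for known, agent-specific weights remains open.

## Appendix A. Territories and the proof of Theorem 1

Fix an IR and TSIC mechanism on $V_d$. The proof has three parts:

- Away from finitely many hyperplanes, the mechanism chooses from a finite list of priced outcomes, and an agent affects the outcome only through her own package (A.1–A.3).
- An agent cannot choose which rival to exclude, and this yields the territories (A.4–A.5).
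- The territories bound the number of agents served (A.6).

### A.1 The total payoff along a line

Let $\mathcal B$ be the set of packages and let $\mathcal B_0=\mathcal B\cup\{\emptyset\}$. A vector $x_i\in\mathbf R^{\mathcal B}$, with the convention $x_{i\emptyset}=0$, represents the valuation
$$v_i(Q)=\max\{x_{iB}:B\in\mathcal B_0,\ B\subseteq Q\}.$$
These valuations make up $V_d$. Negative entries are allowed and have no effect. A profile is a point $x\in\mathbf R^C$, where $C=I\times\mathcal B$ is the set of *coordinates*. Let $f(x)$ be the sum of all agents' payoffs under truthful bidding at $x$.

**Lemma 1.** *Fix $i$ and $x_{-i}$. There are prices $\pi(B)\in[0,\infty]$ for $B\in\mathcal B_0$, with $\pi(\emptyset)=0$, and real numbers $\phi(B)$ for those $B$ with $\pi(B)<\infty$, such that for every $x_i$:*

1. *Agent $i$'s payoff is $\max_{B\in\mathcal B_0}(x_{iB}-\pi(B))$.*
2. *The others' total payoff is the minimum of $\phi(B)$ over the maximizers $B$.*
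3. *If $i$ receives the bundle $Q$, then every $B\in\mathcal B_0$ with $B\subseteq Q$ and $x_{iB}=v_i(Q)$ is a maximizer.*

*Proof.* Consider the bundles $Q$ that $i$ receives for some bid. By IC, all bids that give her $Q$ carry the same payment $P(Q)$. Any two of them are costless deviations from each other, so by TSIC they give the others the same total payoff $\Phi(Q)$. The truthful bundle maximizes $v_i(Q)-P(Q)$ by IC, and it minimizes $\Phi$ among the optimal bundles by TSIC.

Let $\pi(B)=\min\{P(Q):Q\supseteq B\}$, which is $\infty$ if there is no such $Q$. Let $\phi(B)$ be the least value of $\Phi(Q)$ among the bundles attaining this minimum. The zero valuation pays $0$ by IR, so $\pi(\emptyset)=0$.

Since $v_i(Q)-P(Q)=\max_{B\subseteq Q}(x_{iB}-P(Q))$, Parts 1 and 3 follow. Moreover, $Q$ is optimal if and only if it contains a maximizer $B$ with $P(Q)=\pi(B)$. This gives Part 2. ∎

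We call $B$ *available* to $i$ if $\pi(B)<\infty$. Availability does not depend on $i$'s own bid. The *threshold* of a coordinate $c=(i,B)$ is
$$\tau_c(x)=\pi(B)+\max_{B'\in\mathcal B_0\setminus\{B\}}(x_{iB'}-\pi(B'))\in[0,\infty],$$
which does not depend on $x_c$. Lemma 1 gives the following property.

> **(L)** As a function of $x_c$ alone, $f$ is constant below $\tau_c$ and affine with slope $1$ above $\tau_c$. At $\tau_c$ it equals one of its one-sided limits.

By (L), $\tau_c$ is the supremum of the rationals $q$ such that $f$ takes a single value on the rational points $x_c\le q$. Hence $\tau_c$ is Borel, and by Fubini's theorem $x_c\ne\tau_c(x)$ almost everywhere.

Call $c=(i,B)$ *active* at $x$ if $x_c>\tau_c(x)$, that is, if $B$ is $i$'s unique maximizer. Each agent has at most one active coordinate. By Part 3 of Lemma 1, the packages of the active coordinates are pairwise disjoint.

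**Lemma 2.** *If $c\ne c'$ are both active at $x$, then raising $x_c$ does not raise $\tau_{c'}$.*

*Proof.* Let $\alpha=x_c-\tau_c(x)>0$ and $\beta=x_{c'}-\tau_{c'}(x)>0$, and define
$$g(s,t)=f(x+s\mathbf 1_c+t\mathbf 1_{c'})-f(x)-s-t.$$
Then $g(s,0)=0$ for $s>-\alpha$, and $g(0,t)=0$ for $t>-\beta$. Call the functions $g(\cdot,t)$ with $t>-\beta$ *rows*, and the functions $g(s,\cdot)$ with $s>-\alpha$ *columns*. By (L), the domain of each splits into a left interval, on which the slope is $-1$, and a possibly empty right interval, on which the function is constant.

A row or column is *bad* if $0$ lies in its left interval. A bad row has $g(s,t)=-s$ for all $s\le0$. Any other row has $g(s,t)=0$ for all $s\ge0$. The symmetric statements hold for columns.

Suppose that two rows are bad. For $s\in(-\alpha,0)$, column $s$ then takes the value $-s$ twice, so $-s$ is its value on its right interval. Since $g(s,0)=0\ne-s$, this column is bad. In particular two columns are bad, so by symmetry every row $t\in(-\beta,0)$ is bad. Then $-s=g(s,t)=-t$ throughout $(-\alpha,0)\times(-\beta,0)$, which is absurd.

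So at most one row is bad. For $s>0$, column $s$ therefore vanishes at all but at most one point of $(-\beta,\infty)$. This forces $\tau_{c'}(x+s\mathbf 1_c)\le x_{c'}-\beta=\tau_{c'}(x)$. ∎

**Lemma 3.** *Let $\Omega\subseteq\mathbf R^C$ be open and $\Gamma\subseteq\mathbf R^C\times\mathbf R$ be closed. If $(x,f(x))\in\Gamma$ for almost every $x\in\Omega$, then this holds for every $x\in\Omega$.*

*Proof.* We may assume that $\Omega$ is an open box. By (L), along a coordinate line $f$ is continuous from at least one side at every point. So if the relation holds almost everywhere on an open segment of such a line, it holds on the whole segment.

By Fubini's theorem, for almost every choice of the coordinates after the first, the relation therefore holds for all values of the first. Hence, for every fixed value of the first coordinate, it holds for almost every choice of the rest. Repeat with each coordinate in turn. ∎

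### A.2 A finite price list

For $K\subseteq C$, let $R_K$ be the set of profiles at which every coordinate in $K$ is active and every other coordinate equals $-1$. Call $K$ an *outcome* if $R_K\ne\emptyset$. The empty set is an outcome. An outcome gives each agent at most one package, and its packages are pairwise disjoint. An agent with no coordinate in $K$ is said to get $\emptyset$ at price $0$.

**Lemma 4.** *Each outcome $K$ has prices $(p^K_c)_{c\in K}$ in $\mathbf R_+$ with the following property. Let*
$$f_K(x)=\sum_{c\in K}(x_c-p_c^K).$$
*Then for every profile $x$ there is an outcome $K$ such that $f(x)=f_K(x)$ and $x_c\ge p^K_c$ for all $c\in K$.*

*Proof.* **Step 1: The thresholds of the coordinates in $K$ are constant on $R_K$.**

On $R_K$, an agent with a coordinate $c\in K$ has payoff $x_c-\tau_c(x)$, and every other agent has payoff $0$. Thus
$$f(x)=\sum_{c\in K}(x_c-\tau_c(x))\qquad\text{for }x\in R_K.$$
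Raise one coordinate in $K$ by $s$. Its own threshold is unchanged, and by Lemma 2 no other threshold in $K$ rises, so the profile stays in $R_K$. By (L), $f$ rises by exactly $s$. The sum of the thresholds is therefore unchanged, and hence so is each of them.

Any two points of $R_K$ can be raised, one coordinate at a time, to their coordinatewise maximum. So they have the same thresholds, which we denote by $p_c^K$.

**Step 2: The representation of $f$.**

For almost every $x$, no coordinate equals its threshold, either at $x$ or at any profile obtained from $x$ by resetting some coordinates to $-1$. Starting from such an $x$, repeatedly reset to $-1$ a coordinate that is currently inactive and has not yet been reset. By (L), this does not change $f$. The process ends in some $R_K$, so the claim holds at $x$.

The claim says that $(x,f(x))$ lies in a finite union of closed sets. By Lemma 3 it holds everywhere. ∎

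### A.3 Menus at strict profiles

Let $\Pi$ be the finite set consisting of $0$ and all the prices $p^K_c$, and let $\bar p=\max\Pi$. A bid $x_i$ is *strict* if
$$x_{iB}-x_{iB'}\notin\Pi-\Pi\qquad\text{for all distinct }B,B'\in\mathcal B_0.$$
The connected components of the set of strict bids are called *chambers*. A profile is strict if all its bids are.

**Lemma 5.** *Each strict profile $x$ has an outcome $K(x)$, depending only on the chambers of its bids, such that $f(x)=f_{K(x)}(x)$. Moreover, fix $i$ and strict $x_{-i}$. For each available $B\in\mathcal B_0$ there is an outcome $K_B$, which gives $B$ to $i$ at price $\pi(B)$, such that:*

1. *Every strict $x_i$ has a unique maximizer $B$, and $K(x_i,x_{-i})=K_B$.*
2. *For every $x_i$, strict or not, $f(x)$ is the minimum of $f_{K_B}(x)$ over the maximizers $B$.*

*Proof.* **Step 1: A candidate outcome for each available $B$.**

Fix $i$ and any $x_{-i}$. We claim that for each available $B$ there is an outcome $L_B$ that gives $B$ to $i$ at a price at most $\pi(B)$, and satisfies
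$$x_{iB}-\pi(B)+\phi(B)=f_{L_B}(x_i,x_{-i})\qquad\text{for all }x_i.\tag{1}$$
For $B=\emptyset$, apply Lemma 4 with all entries of $x_i$ equal to $-1$.

For $B\ne\emptyset$, apply it with $x_{iB}=s>\pi(B)$ and all other entries equal to $-1$. Some outcome $L_B$ works for a sequence $s\downarrow\pi(B)$. It contains no other coordinate of $i$, since those are negative. It contains $(i,B)$, since $f$ is strictly increasing in $s$. Its price for $(i,B)$ is at most every $s$ in the sequence. Both sides of (1) equal $x_{iB}$ plus a constant, and they agree along the sequence.

**Step 2: Almost everywhere, the menu prices are the listed prices.**

Let $G$ be the set of profiles at which no coordinate equals its threshold and the numbers $f_K(x)$, over all outcomes $K$, are distinct. It has full measure. For $x\in G$, let $K(x)$ be the unique outcome with $f(x)=f_{K(x)}(x)$.

At $x\in G$ each agent $i$ has a unique maximizer $B_i$, and by (1) her outcome $L_{B_i}$ is $K(x)$. Writing $\pi_i$ for her menu prices, Step 1 gives
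$$f(x)=\sum_i\big(x_{iB_i}-\pi_i(B_i)\big)\le f_{K(x)}(x)=f(x),$$
where the inequality holds term by term. Hence each $\pi_i(B_i)$ equals $i$'s price in $K(x)$.

**Step 3: The outcome depends only on the chambers.**

Call $x_{-i}$ *typical* if $(x_i,x_{-i})\in G$ for almost every $x_i$. Almost every $x_{-i}$ is typical. Each available $B$ is the unique maximizer on a non-empty open set of bids. So for typical $x_{-i}$, Step 2 shows that $\pi(B)$ is $i$'s price in $L_B$, and in particular $\pi(B)\in\Pi$. The maximizer $B$ is then constant on each chamber of $i$, and $K(x)=L_B$ for almost every $x_i$ in that chamber.

On a product of chambers, $K(\cdot)$ is thus almost everywhere independent of each agent's bid. Resampling the bids one at a time shows that it is almost everywhere equal to a single outcome $K$. By Lemma 3, $f=f_K$ on the whole product. Define $K(x)=K$ there. On $G$ this agrees with Step 2.

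**Step 4: All strict profiles.**

Given strict $x_{-i}$, choose a typical $y_{-i}$ in the same chambers. Let $\tilde\pi$ be $i$'s menu prices against $y_{-i}$, and let $K_B$ be the corresponding outcomes $L_B$. For every strict $x_i$ we have $K(x_i,x_{-i})=K(x_i,y_{-i})=K_B$, where $B$ is the unique maximizer of $x_{iB}-\tilde\pi(B)$.

Now fix a package $B$, hold the other entries of $x_i$ at generic negative values, and vary $x_{iB}$. Outside finitely many points, $f(\cdot,x_{-i})$ has slope $0$ below $\tilde\pi(B)$ and slope $1$ above it. The threshold on this line is $\pi(B)$, so (L) gives $\pi(B)=\tilde\pi(B)$. This proves Part 1.

By Part 1, equation (1) holds with $K_B$ in place of $L_B$ on an open set of bids $x_i$, and therefore for all $x_i$. Part 2 now follows from Lemma 1. ∎

A package $B$ is *dominant* in a bid $x_j$ if $x_{jB}>x_{jB'}+\bar p$ for all other $B'\in\mathcal B_0$. We will use two consequences of Lemma 5 at strict profiles.

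> **(D)** If $B$ is dominant in $x_j$, then $(j,B)\in K(x)$ if and only if $B$ is available to $j$.
>
> **(N)** If $j$ moves to another strict bid with the same maximizer, the outcome is unchanged. This applies, in particular, when she changes only her entry for an unavailable package.

### A.4 No agent chooses which rival to exclude

**Lemma 6.** *Let $x$ and $x'$ be strict profiles that differ only in the bid of agent $i$.*

1. *Let $i,j,k$ be distinct, let $B$ be dominant in $x_j$, and let $B'$ be dominant in $x_k$. It is impossible that $(j,B)\in K(x)\setminus K(x')$ and $(k,B')\in K(x')\setminus K(x)$.*
2. *For each $j\ne i$, one of the two sets of packages available to $j$, at $x$ and at $x'$, contains the other.*

*Proof.* **Step 1: A common setup.**

If Part 1 fails, put $c=(j,B)$ and $c'=(k,B')$. Raising these coordinates does not change any chamber.

If Part 2 fails, some $B$ is available to $j$ only at $x$, and some $B'$ only at $x'$. In both profiles, replace $j$'s bid by a strict bid in which the entries for $B$ and $B'$ exceed all other entries, including $0$, by more than $\bar p$. Put $c=(j,B)$ and $c'=(j,B')$. Agent $j$'s maximizer is $B$ at $x$ and $B'$ at $x'$, and raising $c$ and $c'$ does not change this.

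In either case, write $K=K(x)$ and $K'=K(x')$. Then $c\in K\setminus K'$ and $c'\in K'\setminus K$. For every strict $z_{-i}$ obtained from $x_{-i}$ by raising $c$ and $c'$,
$$K(x_i,z_{-i})=K\qquad\text{and}\qquad K(x'_i,z_{-i})=K'.\tag{2}$$

**Step 2: Making agent $i$ indifferent.**

Let $T,T'\in\mathcal B_0$ be what $i$ gets in $K,K'$, and let $p,p'$ be her prices there. Since $K\ne K'$, property (N) gives $T\ne T'$. Let $\delta=1$ if both are non-empty, and $\delta=0$ otherwise. Define a bid $w_i$ by $w_{iT}=p+\delta$ and $w_{iT'}=p'+\delta$, with the entries for all other packages equal to $-1$.

By (2) and Lemma 5, against every $z_{-i}$ as above, the prices of $T$ and $T'$ are $p$ and $p'$, and their outcomes are $K$ and $K'$. So the maximizers of $w_i$ are exactly $T$ and $T'$. Part 2 of Lemma 5 gives
$$f(w_i,z_{-i})=\min\{z_c+\gamma,\ z_{c'}+\gamma'\},$$
where $\gamma,\gamma'$ do not depend on $z_c,z_{c'}$.

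Fix $z_{c'}$ so large that $z_{c'}+\gamma'>x_c+\gamma$ and that it exceeds every entry of $x_{-i}$ by more than $\bar p$. As $z_c$ runs over $[x_c,\infty)$, the profile $z_{-i}$ is strict outside finitely many points. Along this line $f$ first has slope $1$ and then slope $0$, contradicting (L). ∎

### A.5 Territories

Fix $\kappa>\bar p$. We represent a single-minded valuation by putting its value on its package and the entries $-\kappa,-2\kappa,\dots$ on the other packages. This bid is strict unless the value lies in the finite set $\Pi-\Pi$. Let $h^T$ be the single-minded bid for $T$ with value $\kappa$. It is strict, and $T$ is dominant in it.

**Definition 4.** Fix $i$ and strict $x_{-i}$, and let $T,T'$ be packages available to $i$. The move from $T$ to $T'$ is *obstructive* if there are an agent $j\ne i$ and a package $B$ with $B\cap T'\ne\emptyset$, such that $B$ is available to $j$ at $(h^T,x_{-i})$ but not at $(h^{T'},x_{-i})$. The *territory* $Y_i(T,x_{-i})$ is the union of all available packages $T'$ such that the move from $T$ to $T'$ is not obstructive.

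**Lemma 7.** *If $x_{-i}$ is strict and the packages $T,T'$ are available to $i$, then $T'\subseteq Y_i(T,x_{-i})$ or $T\subseteq Y_i(T',x_{-i})$.*

*Proof.* Otherwise both moves are obstructive. Let $(j,B)$ witness this for the move from $T$ to $T'$, and let $(k,B')$ witness it for the reverse move. By Part 2 of Lemma 6, $j\ne k$.

Obtain strict bids $\hat x_j$ and $\hat x_k$ from $x_j$ and $x_k$ by raising the entries for $B$ and $B'$, respectively, until they are dominant. Below we list only the bids of $i,j,k$.

The package $B'$ is unavailable to $k$ against $(h^T,x_j)$. By (N) and (D), the outcome
$$K(h^T,x_j,\hat x_k)=K(h^T,x_j,x_k)$$
contains $(i,T)$ and does not contain $(k,B')$. Now let $j$ switch to $\hat x_j$. If the new outcome contained $(k,B')$, it would not contain $(i,T)$, because $B'\cap T\ne\emptyset$. This would contradict Part 1 of Lemma 6, with $j$ as the agent who changes her bid.

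So $B'$ is still unavailable to $k$, by (D). Therefore
$$K(h^T,\hat x_j,\hat x_k)=K(h^T,\hat x_j,x_k),$$
and this outcome contains $(j,B)$ but not $(k,B')$. By symmetry, $K(h^{T'},\hat x_j,\hat x_k)$ contains $(k,B')$ but not $(j,B)$. This contradicts Part 1 of Lemma 6. ∎

**Lemma 8.** *Let $x$ be a strict profile in which each agent $i$ is single-minded for a package $T_i$. The territories $Y_i(T_i,x_{-i})$ of the served agents are pairwise disjoint.*

*Proof.* Let $i\ne j$ be served. By Part 3 of Lemma 1, their unique maximizers are $T_i$ and $T_j$. We list only the bids of $i$ and $j$.

**Step 1: Every package $B$ available to $j$ against $x_i$ is available to her against $h^{T_i}$.**

Suppose not, and obtain $\hat x_j$ from $x_j$ by raising the entry for $B$ until it is dominant. Applying (N) twice gives
$$K(h^{T_i},\hat x_j)=K(h^{T_i},x_j)=K(x).$$
Hence $T_i$ is available to $i$ against $\hat x_j$ at its price in $K(x)$, which is below $x_{iT_i}$. Since $i$ is single-minded, $T_i$ is the maximizer of $x_i$ against $\hat x_j$. By (N),
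$$K(x_i,\hat x_j)=K(h^{T_i},\hat x_j).$$
By (D), the left side contains $(j,B)$ and the right side does not, a contradiction.

**Step 2: The territories do not meet.**

Suppose they do. Then there are intersecting packages $T'$ and $B$, available at $x$ to $i$ and $j$ respectively, such that neither $i$'s move from $T_i$ to $T'$ nor $j$'s move from $T_j$ to $B$ is obstructive.

The outcome $K(h^{T'},h^B)$ cannot contain both $(i,T')$ and $(j,B)$. By symmetry, assume that it omits $(j,B)$. By (D), $B$ is unavailable to $j$ against $h^{T'}$. By Step 1, it is available against $h^{T_i}$. So $i$'s move is obstructive, a contradiction. ∎

### A.6 Counting the served agents

*Proof of Theorem 1.* The values are atomless, so the realized profile is almost surely strict.

Fix $i$ and a strict realization $x_{-i}$. For a set $T$ of $d$ items, let $\nu(T)$ be the conditional probability that $i$ wants $T$ and is served. We consider only sets with $\nu(T)>0$, all of which are available. Write $Y(T)=Y_i(T,x_{-i})$, and put
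$$\sigma_i=\sum_T\nu(T),\qquad \omega(T)=\sum_{T'\subseteq Y(T)}\nu(T').$$
Since $T\subseteq Y(T)$, we have $\omega(T)>0$. Since $i$'s package is uniform and independent of $x_{-i}$,
$$\omega(T)\le\binom{|Y(T)|}{d}\Big/\binom md\le\Big(\frac{|Y(T)|}m\Big)^d.\tag{3}$$

We next use a weighted form of Landau's (1953) inequality for tournaments. If $0\le\mu\le\nu$ has total mass $s$, then Lemma 7 gives
$$\sum_T\mu(T)\omega(T)\ge\sum_{T,T'}\mu(T)\mu(T')\,\mathbf 1\{T'\subseteq Y(T)\}\ge\frac{s^2}2.$$
Let $\omega^*$ be the non-decreasing step function on $[0,\sigma_i]$ that takes each value $\omega(T)$ on an interval of length $\nu(T)$. The last display implies
$$\int_0^s(\omega^*(u)-u)\,du\ge0\qquad\text{for all }s\in[0,\sigma_i].$$

Let $\psi(u)=u^{1/d}$. By concavity,
$$\int_0^{\sigma_i}\big(\psi(\omega^*(u))-\psi(u)\big)\,du\ge\int_0^{\sigma_i}\psi'(\omega^*(u))\,(\omega^*(u)-u)\,du\ge0.$$
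The second inequality holds because $\psi'\circ\omega^*$ is a positive non-increasing step function, and hence a non-negative combination of indicators of intervals $[0,s]$. Together with (3), this gives
$$\sum_T\nu(T)\frac{|Y(T)|}m\ge\int_0^{\sigma_i}u^{1/d}\,du=\frac d{d+1}\,\sigma_i^{1+1/d}.$$

Take expectations over $x_{-i}$ and sum over $i$. By Lemma 8, the left sides add up to at most $1$. The expected number of served agents is $N=\sum_i\mathbf E\sigma_i$, so Jensen's inequality gives
$$1\ge\frac d{d+1}\,n\Big(\frac Nn\Big)^{1+1/d}.$$
Rearranging yields $N\le c_d\,n^{1/(d+1)}$. ∎

## Appendix B. Proof of Theorem 2

On $V_d$ there is always an optimal allocation in which each agent gets at most $d$ items. Theorem 2 is therefore the case $r=\min\{n,m\}$ of the following lemma.

**Lemma 9.** *Consider independent monotone valuations with finite expectations, and integers $d,r\ge1$. Let $O(v)$ be a Borel allocation rule that always has at most $r$ non-empty bundles, each of size at most $d$, and let $W$ be its expected welfare. Some lot mechanism has welfare at least $W/(4e\,r^{d/(d+1)})$.*

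*Proof.* **Step 1: Choosing the lots.**

Let $k=\lfloor r^{1/(d+1)}\rfloor$ and $q=k/r$, so that $qk^d\le1$. Give each item and each agent an independent uniform color in $\{1,\dots,k\}$. The color classes define lots $S_\ell$ and groups $I_\ell$, some of which may be empty.

Fix $v$. Mark an agent $i$ with $O_i(v)\ne\emptyset$ if all items of $O_i(v)$ have her color and an independent coin, with success probability $qk^{|O_i(v)|}$, succeeds. She is marked and has a given color with probability $q/k=1/r$. Marks and colors are independent across agents, because the bundles are disjoint. So she is the only marked agent of her color with probability at least $q(1-1/r)^{r-1}\ge q/e$.

A marked agent values her lot at no less than $v_i(O_i(v))$. Averaging over $v$, we find a fixed coloring with
$$\sum_\ell\mathbf E\max_{i\in I_\ell}v_i(S_\ell)\ge\frac{kW}{er},$$
where the maximum over an empty group is $0$.

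**Step 2: Choosing the prices.**

This step is the prophet inequality, with the threshold of Kleinberg and Weinberg (2012). Let $t_\ell=\frac12\mathbf E\max_{i\in I_\ell}v_i(S_\ell)$, and let $\theta$ be the probability that lot $\ell$ is unsold. Each member of $I_\ell$ is offered the lot with probability at least $\theta$, independently of her own valuation. Adding revenue and payoffs, the lot yields welfare at least
$$(1-\theta)t_\ell+\theta\sum_{i\in I_\ell}\mathbf E\,(v_i(S_\ell)-t_\ell)_+\ge(1-\theta)t_\ell+\theta t_\ell=t_\ell.$$
The total is at least $kW/(2er)$, and $k\ge r^{1/(d+1)}/2$. ∎

## Appendix C. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The upper bounds follow from Theorem 2. For the lower bounds we use uniform $d$-markets with values uniform on $[1,1+\varepsilon]$, and let $\varepsilon\to0$.

For the first, let $r=\min\{n,m\}$. Let $r$ agents form a uniform $1$-market, and give the rest the zero valuation. The latter always have payoff $0$, so fixing their bids leaves an IR and TSIC mechanism for $r$ agents. Its welfare is at most $(1+\varepsilon)\sqrt{2r}$. The expected number of distinct items wanted is $m(1-(1-1/m)^r)\ge(1-1/e)r$, and $(1-1/e)/\sqrt2>0.44$.

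For the second, let $m\to\infty$ in the uniform $d$-market with $n$ agents. The wanted packages are pairwise disjoint with probability tending to $1$, so $\mathrm{OPT}\ge n-o(1)$. By Theorem 1, the ratios in Definition 2 have supremum at least
$$n^{d/(d+1)}/c_d,\tag{4}$$
and $c_d\le\sqrt2$. ∎

*Proof of Corollary 2.* **Step 1: Fixed $n$.**

Giving all items for free to an agent who maximizes $\mathbf E\,v_i(S)$ is a lot mechanism with welfare at least $\mathrm{OPT}/n$. Conversely, a mechanism on $V_m$ restricts to $V_d$, so (4) is a lower bound on $\sup_m\rho(n,m,m)$ for every $d$. It tends to $n$ as $d\to\infty$.

**Step 2: Fixed $m$, upper bound.**

Let $m\ge2$. For each power of two $D<2m$, including $D=1$, keep those bundles of an optimal allocation whose size lies in $(D/2,D]$. There are at most $2m/D$ of them. Applying Lemma 9 to each of these allocation rules gives
$$\rho(n,m,m)\le4e\sum_D(2m/D)^{D/(D+1)}.$$
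Put $y_D=(\ln m)/(2D)$. Since $D^{1/(D+1)}\le2$ and $D+1\le2D$,
$$(2m/D)^{D/(D+1)}\le\frac{4m}D\,e^{-y_D}=\frac{8m}{\ln m}\,y_De^{-y_D}\le\frac{16m}{\ln m}\int_{y_D/2}^{y_D}e^{-u}\,du.$$
The intervals of integration do not overlap, so $\rho(n,m,m)\le64e\,m/\ln m$.

**Step 3: Fixed $m$, lower bound.**

Let $m\ge32$, $d=\lceil\log_2m\rceil\le m/4$ and $n=8^d$. Take the uniform $d$-market with values uniform on $[1,2]$. By Theorem 1, every IR and TSIC mechanism has welfare at most $16\sqrt2$.

To bound $\mathrm{OPT}$, visit the agents in order and serve each one whose package is still free. While fewer than $m/(2d)$ agents are served, more than $m/2$ items are free, so the next agent is served with probability at least $((m/2-d)/m)^d\ge4^{-d}$.

With an unlimited supply of agents, the expected number of visits needed to serve $\lceil m/(2d)\rceil$ of them is therefore at most $\lceil m/(2d)\rceil4^d\le n/2$. By Markov's inequality, $n$ visits suffice with probability at least $1/2$. Hence $\mathrm{OPT}\ge m/(4d)$, and the ratio is $\Omega(m/\log m)$. ∎

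## Appendix D. Proof of Proposition 1

Each agent gets her best option from a menu that she cannot affect and that includes not buying. So the ladder mechanism is IR and IC.

Fix an agent's bid, and compare two incoming markers $h\le h'$. Her menu is larger under $h$, so her payoff is at least as high. Her outgoing marker is also no higher under $h$. Indeed, if it exceeds $h'$, then the item she buys under $h$ remains on offer under $h'$, and she buys it there too. By induction, lowering the marker weakly helps every later agent.

A costless deviation selects another optimal option. By the tie-breaking rule, it can only lower the outgoing marker, and it does not affect earlier agents. So the mechanism is ESIC.

In the uniform market, let $a_j$ be the item that agent $j$ wants. The marker that agent $i$ faces is $\max\{a_j:j<i,\ a_j\le j\}$, or $0$ if this set is empty. Put $q_k=\prod_{\ell=1}^k(1-\ell/n)$, with $q_0=1$. For $a\le i$, the marker is below $a$ with probability
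$$\prod_{j=a}^{i-1}\Big(1-\frac{j-a+1}n\Big)=q_{i-a}.$$
The expected number of served agents is therefore
$$\frac1n\sum_{i=1}^n\sum_{a=1}^iq_{i-a}=\sum_{k=0}^{n-1}\Big(1-\frac kn\Big)q_k\ge\sum_{k=0}^{n-1}q_{k+1}=\sum_{k=0}^{n-1}q_k-1.$$
The sum $\sum_{k=0}^{n-1}q_k$ is Ramanujan's $Q$-function, which equals $\sqrt{\pi n/2}-\frac13+O(n^{-1/2})$ (Knuth, 1997, Section 1.2.11.3). ∎
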